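\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Proving the optimality of symmetrized observables by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Known symmetries of a state can greatly reduce the number of copies needed to estimate an expectation value. Zhang and Tong proved that no unbiased strategy exploits them better than measuring the symmetrized observable on each copy. In this Letter, we derive their theorem by differentiating the unbiasedness condition once and expanding a square. The proof uses no decomposition into irreducible representations, no Fisher information or Cram\'er-Rao bound, and no polarization lemma. It covers all collective measurements and states of any rank, and it gives the excess error of every unbiased strategy exactly. We apply it to the case of equality and to polynomial functions of the state.
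\end{abstract}

\maketitle

Every estimate of an expectation value is paid for in copies of a state, so it matters how far prior knowledge can lower the price. When that knowledge is a symmetry, Zhang and Tong \cite{ZT} gave a complete answer: average the observable over the symmetry group, measure the result on each copy, and report the sample mean. This can save exponentially many copies. Their main theorem says that no unbiased strategy saves more, even if it measures all copies jointly.

We know of two proofs of this theorem. Both start from the quantum Cram\'er-Rao bound \cite{Helstrom,Holevo} and then evaluate it. The original proof \cite{ZT} decomposes the representation into irreducible ones, introduces Bloch coordinates in each block, solves for the symmetric logarithmic derivatives, and inverts the Fisher information matrix. A shorter one is the noiseless case of a result of Zhou and Zhang \cite{ZZ}. It replaces the matrix inversion by the projection theorem of Tsang, Albarelli, and Datta \cite{TAD}, determines the orthogonal complement of the tangent space, and shows that the group average is an orthogonal projection.

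There is also a direct approach, developed without symmetry by D'Ariano, Giovannetti, and Perinotti \cite{DGP} and for pure states by Hayashi, Horibe, and Hashimoto \cite{HHH}. It uses permutation invariance and a polarization lemma to show that unbiasedness determines the first-moment operator of the measurement. Symmetry can be added by averaging over the group, as in Tsang's quantum Rao-Blackwell theorem \cite{Tsang}, but the lemma still has to be proved.

Here we observe that the first-moment operator need not be determined. Only its correlation with the sample mean matters, and a single substitution in the unbiasedness condition gives that number. The ingredients are old. Comparing estimators through their correlation is the classical criterion of Lehmann and Scheff\'e \cite{LS}. The substitution is an unnormalized form of Nagaoka's quantum exponential family \cite{AN,NF}, and testing a large model along a curve is standard in semiparametric estimation \cite{TAD}. The error is expanded around the sample mean in Ref.~\cite{HHH}. Our contribution is to combine them into a proof of a few lines that quotes no result from estimation theory.

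We begin with the setting. Let $U_g$ be a unitary representation of a finite or compact group $G$ on a finite-dimensional Hilbert space. Call an operator \emph{symmetric} if it commutes with every $U_g$. Linear combinations, products, adjoints, and exponentials of symmetric operators are symmetric. For an observable $X$ and a symmetric state $\rho$, write $\overline{X}=\tr(X\rho)$ and $(\Delta X)^2=\tr(X^2\rho)-\overline{X}^2$. The symmetrized observable is
\begin{equation}
Y=\mathcal{T}(X)=\int_G\mathrm{d}\nu(g)\,U_gXU_g^\dagger,
\end{equation}
where $\nu$ is the normalized Haar measure (the uniform distribution if $G$ is finite). Invariance of $\nu$ makes $Y$ symmetric.

The first result of Ref.~\cite{ZT} allows $Y$ to be measured in place of $X$.

\begin{theorem}[Zhang and Tong]\label{T1}
In every symmetric state, $\overline{Y}=\overline{X}$ and $(\Delta Y)^2\leq(\Delta X)^2$.
\end{theorem}

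Thus the mean of $M$ measurements of $Y$ estimates $\overline{X}$ with variance $(\Delta Y)^2/M$, which is at most $\epsilon>0$ as soon as $M$ reaches
\begin{equation}
M_Y=\left\lceil(\Delta Y)^2/\epsilon\right\rceil .
\end{equation}

To prove Theorem~\ref{T1}, note that $\tr(YB)=\tr(XB)$ for every symmetric $B$, by cyclicity of the trace. The choice $B=\rho$ gives $\overline{Y}=\overline{X}$, which is the only part used below. The choices $B=\rho Y$ and $B=Y\rho$ give $(\Delta X)^2-(\Delta Y)^2=\tr[(X-Y)\rho(X-Y)]\geq0$.

We turn to optimality. A \emph{strategy} on $M\geq1$ copies consists of a positive operator-valued measure (POVM) $\{\Pi_x\}$ on their joint Hilbert space and a real estimate $f(x)$ for each outcome $x$. Its error in the state $\rho$ is
\begin{equation}
E_\rho=\sum_x\tr(\Pi_x\rho^{\otimes M})\,[f(x)-\overline{X}]^2 .
\end{equation}
As in Ref.~\cite{ZT} [Eq.~(S1) and Sec.~IV of its Supplemental Material], the strategy is required to be \emph{unbiased}. Since only the symmetry of the state is known, this means that
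\begin{equation}\label{unbiased}
\sum_xf(x)\tr(\Pi_x\sigma^{\otimes M})=\tr(X\sigma)
\end{equation}
for every symmetric state $\sigma$. The main theorem reads as follows.

\begin{theorem}[Zhang and Tong]\label{T2}
For every unbiased strategy on $M$ copies and every symmetric state $\rho$,
\begin{equation}\label{bound}
E_\rho\geq(\Delta Y)^2/M .
\end{equation}
In particular, $E_\rho\leq\epsilon$ implies $M\geq M_Y$.
\end{theorem}

In other words, averaging the outcomes of $Y$ is optimal in all symmetric states at once.

\begin{proof}
Fix $\rho$. Subtracting the same constant from $f$, $X$, and $Y$ affects neither Eq.~(\ref{unbiased}) nor Eq.~(\ref{bound}), so assume $\overline{X}=\overline{Y}=0$. With $Y_i$ denoting $Y$ on the $i$th copy, put
\begin{equation*}
R=\rho^{\otimes M},\quad F=\sum_xf(x)\Pi_x,\quad S=\frac1M\sum_{i=1}^MY_i .
\end{equation*}
Then $\tr(S^2R)=(\Delta Y)^2/M$, because the cross terms vanish.

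Since $\tr(X\sigma)=\tr(Y\sigma)$, Eq.~(\ref{unbiased}) says that
\begin{equation}\label{hom}
\tr(F\sigma^{\otimes M})=\tr(S\sigma^{\otimes M}).
\end{equation}
Both sides are homogeneous of degree $M$, so $\sigma$ need not be normalized. Take $\sigma=e^{tY/M}\rho\,e^{tY/M}$ with $t$ real. This operator is positive semidefinite and symmetric, and $\sigma^{\otimes M}=e^{tS}Re^{tS}$. Differentiating Eq.~(\ref{hom}) at $t=0$ gives
\begin{equation}\label{cross}
\tr[F(SR+RS)]=2\tr(S^2R).
\end{equation}
The product of two positive semidefinite operators has nonnegative trace, and $\sum_x\Pi_x=\openone$. Hence
\begin{align}
0&\leq\sum_x\tr\big\{\Pi_x\,[f(x)-S]\,R\,[f(x)-S]\big\}\nonumber\\
&=E_\rho-\tr[F(SR+RS)]+\tr(S^2R)\nonumber\\
&=E_\rho-(\Delta Y)^2/M .\label{square}
\end{align}
This is Eq.~(\ref{bound}). The last claim follows because $M$ is an integer.
\end{proof}

The sum in Eq.~(\ref{square}) is Ozawa's mean-square error \cite{Ozawa,Hall} of the strategy, viewed as an approximate measurement of $S$. An unbiased strategy therefore misses the optimum by exactly the error with which it measures the sample mean of $Y$. We give two applications of the argument.

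\textit{Application 1: the case of equality.} Suppose that an unbiased strategy attains Eq.~(\ref{bound}) in one symmetric state of full rank. The term labeled $x$ in Eq.~(\ref{square}) is the squared Hilbert-Schmidt norm of $\Pi_x^{1/2}[f(x)-S]R^{1/2}$, and it must vanish. As $R$ is invertible, $\Pi_xS=f(x)\Pi_x$, so $\Pi_x$ is supported in the eigenspace of $S$ with eigenvalue $f(x)$. Since $\sum_x\Pi_x=\openone$, the elements with $f(x)=s$ add up to the projector onto the eigenspace of $s$. Up to a refinement of its outcomes, the strategy is the projective measurement of $S$. For trivial $G$ this conclusion appears in Ref.~\cite{DGP}.

\textit{Application 2: polynomial functions of the state.} Let $X$ now be an observable on $k\leq M$ copies, and let the quantity to be estimated be $\tr(X\rho^{\otimes k})$, e.g., the purity. Define $S$ as the average of $\mathcal{T}^{\otimes k}(X)$ over all ordered $k$-tuples of distinct copies, a quantum $U$-statistic \cite{GB}. The projective measurement of $S$ is unbiased, and we claim that it has the least error of all unbiased strategies in every symmetric state.

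Shift $X$ and $f$ so that $\tr(X\rho^{\otimes k})=0$. Unbiasedness is again Eq.~(\ref{hom}). Substitute $\sigma=K\rho K^\dagger$, where $K=\openone+\sum_{j=1}^kz_jB_j$ with symmetric $B_j$ and complex $z_j$. Both sides become polynomials in the $z_j$ and their conjugates. The coefficients of $z_1\cdots z_k$ give
\begin{equation}
\tr(FWR)=\tr(SWR),
\end{equation}
where $W$ is the sum of $B_1\otimes\cdots\otimes B_k$ over all ordered $k$-tuples of distinct copies. Expanding $X$ in product operators shows that $S$ is a linear combination of such $W$, so $\tr(FSR)=\tr(S^2R)$. Adding the complex conjugate yields Eq.~(\ref{cross}), and the first two lines of Eq.~(\ref{square}) give $E_\rho\geq\tr(S^2R)$, as claimed. The classical version of this statement is due to Halmos \cite{Halmos}. For trivial $G$ it also follows from the Rao-Blackwell theorem \cite{Tsang} and the uniqueness of quantum $U$-statistics \cite{DGP,DWC}.

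Before concluding, we compare the proof with the shortest use of the Cram\'er-Rao bound that we can see, which is to normalize the curve $e^{tY/M}\rho\,e^{tY/M}$ and apply the one-parameter bound to it. That argument tests the same direction as ours. To be self-contained, however, it must also prove the bound, which is usually done by introducing the logarithmic derivative, showing that the Fisher information is additive, comparing the POVM with its first-moment operator, and applying the Cauchy-Schwarz inequality. In the homogeneous form (\ref{hom}) there is nothing to normalize, and the single expansion (\ref{square}) does the rest.

No generality is lost by avoiding the bound. The Supplemental Material checks that the same computation covers continuous outcomes, locally unbiased strategies, and the rescaled error for biased strategies mentioned in Ref.~\cite{ZT}. It also recovers the value of the Fisher information found there.

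In conclusion, the optimality of the symmetrized observable comes from one closure property: multiplying a symmetric state on both sides by $e^{tY}$ leaves it symmetric and positive. This fixes the correlation of every unbiased strategy with the sample mean of $Y$, and completing a square then shows that none has a smaller error.

\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
{\Large\textbf{Supplemental Material}}
\end{center}

Throughout, $\rho$ is a fixed symmetric state with $\overline{X}=\overline{Y}=0$, and $R$, $F$, and $S$ are as in the proof of Theorem~\ref{T2}.

\section{I. Infinitely many outcomes}

Here we check that the proof applies to a POVM $\Pi$ on any measurable space. In finite dimension, $\Pi$ has a positive semidefinite density $\Pi_x$ with respect to the finite measure $\mu=\tr\Pi$, and every sum over $x$ is to be read as an integral against $\mu$. The maximally mixed state is symmetric, and its outcome distribution is proportional to $\mu$. Existence of the mean (\ref{unbiased}) in that state therefore gives $\int|f|\,\mathrm{d}\mu<\infty$, so $F$ is a well-defined matrix. The derivation of Eq.~(\ref{cross}) involves only this matrix and is unchanged. If $E_\rho$ is infinite there is nothing to prove, and otherwise every term in Eq.~(\ref{square}) is integrable.

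\section{II. Locally unbiased and biased strategies}

Here we identify how much unbiasedness is needed. Some is indispensable. For a qubit with $G=\{\openone,\sigma_z\}$ and $X=Y=\sigma_z$, measuring one copy and reporting half the outcome has error $1/4$ in every state. Yet $M_Y=4$ for $\epsilon=1/4$ in the maximally mixed state.

Let $\rho_t$ be the normalization of $e^{tY/M}\rho\,e^{tY/M}$. The normalizing factor is $1+O(t^2)$ because $\overline{Y}=0$, so the derivative of $\rho_t^{\otimes M}$ at $t=0$ is $SR+RS$. For any strategy with finite $E_\rho$, define the slopes of the true value and of the mean estimate along this curve by
\begin{align}
a&=\tr[S(SR+RS)]=2(\Delta Y)^2/M,\\
a_f&=\sum_xf(x)\tr[\Pi_x(SR+RS)].
\end{align}
The last sum converges absolutely. Indeed, positivity of $[f(x)\pm S]R[f(x)\pm S]$ bounds the modulus of its term by $f(x)^2\tr(\Pi_xR)+\tr(\Pi_xSRS)$. The first two lines of Eq.~(\ref{square}) do not use unbiasedness, and they give
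\begin{equation}\label{general}
E_\rho\geq(\Delta Y)^2/M+(a_f-a).
\end{equation}
Theorem~\ref{T2} thus holds whenever $a_f\geq a$. This includes every strategy that is locally unbiased at $\rho$, since then $a_f=a$ by definition.

For a biased strategy, Ref.~\cite{ZT} refers to the convention of Braunstein and Caves \cite{BC}, in which $f$ is divided by the modulus of the slope of its mean with respect to the true value. Along $\rho_t$ that slope is $\kappa=a_f/a$, where we assume $\Delta Y>0$ and $\kappa\neq0$. Let $m$ be the mean of $f$ in $\rho$. The estimate $(f-m)/\kappa$ has slope $a$, so Eq.~(\ref{general}) gives $\mathrm{Var}[f]/\kappa^2\geq(\Delta Y)^2/M$. The error of $f/|\kappa|$ is at least its variance $\mathrm{Var}[f]/\kappa^2$, so it obeys Eq.~(\ref{bound}) too.

\section{III. Value of the quantum Fisher information}

Here we recover the identity $1/J=(\Delta Y)^2$ of Ref.~\cite{ZT}, although Theorem~\ref{T2} no longer depends on it. The computation is an instance of the projection argument of Ref.~\cite{TAD}. Let $\rho$ have full rank, and choose any coordinates on the symmetric states near $\rho$. The derivatives $\partial_k\rho$ form a basis of the traceless symmetric Hermitian operators. With $A\circ B=(AB+BA)/2$, define Hermitian operators $L_k$, a matrix $H$, and a number $J$ by
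\begin{gather}
\partial_k\rho=L_k\circ\rho,\qquad H_{kl}=\tr(L_l\,\partial_k\rho),\\
1/J=\partial\overline{X}\,H^{-1}\,\partial\overline{X}^{T}.
\end{gather}
The operator $Y\circ\rho$ is traceless, symmetric, and Hermitian, so $Y\circ\rho=\sum_kc_k\partial_k\rho$ for some real $c_k$. Therefore
\begin{equation}
\partial_l\overline{X}=\tr[Y(L_l\circ\rho)]=\tr[L_l(Y\circ\rho)]=\sum_kc_kH_{kl},
\end{equation}
and it follows that
\begin{equation}
1/J=\sum_lc_l\,\partial_l\overline{X}=\tr[Y(Y\circ\rho)]=(\Delta Y)^2 .
\end{equation}

\end{document}
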